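# Stabilizability of Control Systems with Energy Harvesting Sensors under History-Dependent Policies without Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear plant whose feedback is sent over a packet-dropping channel by an energy harvesting sensor. Watkins, Gatsis, Nowzari and Pappas gave a stability test for one fixed memoryless transmission policy. We give a linear programming test that searches over all randomized policies based on the sensor's battery, harvesting and transmission history, without acknowledgments or plant measurements. For every plant, some resolution of the test passes exactly when such a policy can stabilize the system. Our main result bounds the resolution in advance. Suppose that the loss probability is positive, the open-loop matrix is invertible, and no two of its distinct eigenvalues have a root of unity as quotient. Then a resolution independent of the battery and energy source determines the optimal decay rate within a factor $e^\epsilon$. For a fixed rational plant and channel, under a further condition met by almost every plant, this gives a fully polynomial approximation scheme. Without packet loss, the optimal rate cannot be approximated by any algorithm that takes the plant as input.

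## I. Introduction

A sensor powered by its environment cannot transmit whenever it likes. If it closes a control loop, the designer must decide when to spend the available energy, and needs to know whether any such rule keeps the plant stable.

Watkins, Gatsis, Nowzari and Pappas [1] model the loop as a Markov jump linear system. Their main theorem tests a given memoryless policy by semidefinite programming. They also show that greedy transmission settles stabilizability for scalar plants. For general plants, they note that searching jointly for a policy and a Lyapunov function is nonconvex, and they propose a dwell time heuristic.

Later work on switching governed by a Markov decision process [2] searches for memoryless policies through sufficient conditions and coordinate descent. Failure of those methods does not rule out stabilization. There is a general obstruction: the best decay rate attainable by switching is uncomputable [3], [4], although convergent upper bounds exist [4]. Two-sided approximations are known for matrices with an embedded pair of invariant cones [5], and for hidden stochastic games under ergodicity or Doeblin conditions [6]. Those results assume uniform positivity or mixing. Here an idle period of any length can preserve the rank of the state covariance, and the plant may be reducible.

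*Our main contribution* is to show that packet loss removes this obstruction when the open-loop matrix is nonresonant (Definition 2). The closed-loop matrix, the battery and the finite Markov source are unrestricted. The optimal rate over all history-dependent policies without acknowledgments or plant measurements is determined to any prescribed accuracy by linear programs. Their number of variables is linear in the number of sensor states. For generic plants it is also polynomial in the inverse accuracy. The programs yield a deterministic policy with finite memory.

The new step is an inequality (Proposition 1) showing that mean-square gains are almost multiplicative along *every* sequence of transmission attempts. It is related to quasi-multiplicativity for irreducible matrix families [7]. Its proof uses growth of matrix spans, as in the quantum Wielandt inequality [8], and Schmidt's theorem on recurrences [9]. Root-of-unity obstructions and zeros of recurrences have appeared before in estimation and control with data loss [10], [11]. We also use linear programming for multiplicative costs [12], and exponential weights [13] in the manner of Blackwell's approachability theorem [14].

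**Organization.** Section II states the problem. Section III gives the test and the main theorem, and Section IV constructs policies. Section V contains examples, including two that show why the hypotheses are needed. Section VI concludes. The longer proofs are in the Appendix.

**Notation.** We write $\rho(\cdot)$ for spectral radius, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. A *word* $w$ is a finite, possibly empty, binary string, with length $|w|$ and with $|w|_1$ ones. Unnamed constants $c,C>0$, and those in $O(\cdot)$, depend only on the plant, the channel and a fixed choice of basis.

## II. Problem Statement

### A. Plant and Channel

As in [1], the state $x(t)\in\mathbb R^n$ obeys
$$x(t+1)=\begin{cases}A_cx(t)+\omega(t),&\text{if a packet arrives at time }t,\\ A_ox(t)+\omega(t),&\text{otherwise.}\end{cases}$$
The disturbances are i.i.d. with mean zero and covariance $W$. Write $a(t)=1$ if the sensor attempts a transmission, and $a(t)=0$ otherwise. Attempts succeed independently with probability $\lambda\in(0,1]$. Put $\kappa=1-\lambda$.

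### B. Sensor and Transmission Policies

A finite Markov chain $\ell(t)$ supplies $h(\ell(t))$ units of energy, and an attempt costs $\bar\varepsilon$ units. All energies are integers. An attempt is admissible if $B(t)+h(\ell(t))\ge\bar\varepsilon$, and
$$B(t+1)=\min\{B(t)+h(\ell(t))-\bar\varepsilon a(t),\,B_{\rm cap}\}.$$
Other expenditures are never useful: any policy can be imitated by spending only $0$ or $\bar\varepsilon$, which leaves at least as much charge. The sensor state $s=(B,\ell)$ lies in a finite set $\mathcal S$ and has transition probabilities $p(s'|s,a)$.

A *policy* chooses an admissible $a(t)$ from $s(0),\dots,s(t)$, its earlier actions and private randomness. It does not observe packet arrivals or $x(t)$. This class contains all policies treated in [1, Theorem 1]. The source, channel, disturbances, private randomness and $x(0)$ are independent.

### C. Problem Statement

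Define
$$T_0(X)=A_oXA_o^*,\qquad T_1(X)=\lambda A_cXA_c^*+\kappa A_oXA_o^*.$$
For $w=a_0\cdots a_{t-1}$, let $T_w=T_{a_{t-1}}\circ\cdots\circ T_{a_0}$. If $\Phi_w$ is the random transition matrix produced by the attempts $w$, then $T_w(X)=\mathbb E\,\Phi_wX\Phi_w^*$. The *gain* of $w$ is
$$f(w)=\operatorname{Tr}T_w(I)=\mathbb E\|\Phi_w\|_F^2 .$$
It satisfies $f(uv)\le f(u)f(v)$. Write $w_t=a(0)\cdots a(t-1)$.

**Definition 1 (Stability and Rate).** A policy is *stabilizing* if there are $\alpha,\alpha'<\infty$ and $\xi\in(0,1)$ such that
$$\mathbb E\|x(t)\|^2\le\alpha\xi^t\,\mathbb E\|x(0)\|^2+\alpha'\operatorname{Tr}W$$
for all $t$, all $s(0)$ and all square integrable $x(0)$. It *achieves rate* $\xi>0$ if, for some $\alpha$, $\mathbb Ef(w_t)\le\alpha\xi^t$ for all $t$ and $s(0)$. The infimum of the achievable rates is $\xi^*$.

**Lemma 1 (Periodic Restart).** Suppose that an $N$-step policy and an invertible complex matrix $P$ satisfy $\mathbb E\|P^{-1}\Phi_{w_N}P\|_F^2\le\xi^N$ from every sensor state. Restarting this policy every $N$ steps achieves rate $\xi$, and is stabilizing if $\xi<1$. Moreover, a stabilizing policy exists if and only if $\xi^*<1$.

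*Proof.* Any time interval consists of complete periods and at most $2N$ other steps. Conditioning period by period bounds the mean-square gain of an interval of length $k$ by $\alpha\xi^k$. If $\xi<1$, independence bounds the disturbance contribution by $\alpha\operatorname{Tr}W/(1-\xi)$.

If $\xi^*<1$, some policy has $\max_{s(0)}\mathbb Ef(w_N)<1$ for large $N$, so the first part applies. Conversely, for a stabilizing policy, take $x(0)$ along each coordinate axis and let its norm tend to infinity. This shows that the policy achieves a rate below one. ∎

Our problem is to approximate $\xi^*$ from both sides and to construct a nearly optimal policy.

## III. Stabilizability Certification

The test tracks a rounded upper bound on the normalized covariance. This replaces matrix products by products of scalars.

Fix a complex basis $P$ in which $A_c$ and $A_o$ are block upper triangular with *irreducible* diagonal pairs, meaning pairs with no common nontrivial invariant subspace. Let the block sizes be $n_1,\dots,n_d$. Define $T^i_a$ and $f_i$ for the $i$th pair as above. For rational matrices we take $P$ algebraic; quantifier elimination finds such a basis. Fix an integer $\beta\ge1$ with $\operatorname{Tr}T_a^i(X)\le\beta\operatorname{Tr}X$ for all $i$, $a$ and $X\succeq0$.

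Choose a rational *resolution* $\delta\in(0,1]$. For Hermitian $X$, obtain $R(X)$ by rounding the real and imaginary parts of the entries of $X+\frac\delta2I$ to nearest multiples of $\delta/(4n)$, keeping the result Hermitian. Then
$$X+\tfrac\delta4I\preceq R(X)\preceq X+\delta I.\tag{1}$$
Let $\mathcal Z_i$ consist of the matrices $Y/\operatorname{Tr}Y$, where $Y$ is an $n_i\times n_i$ matrix on this grid with $Y\succeq\frac\delta4I$ and $\operatorname{Tr}Y\le\beta+n$. Put $\mathcal Z=\prod_i\mathcal Z_i$, so that $|\mathcal Z|=O(\delta^{-n^2})$. For $z=(Z_1,\dots,Z_d)\in\mathcal Z$, define weights and a successor $z\cdot a\in\mathcal Z$ by
$$g_i(z,a)=\operatorname{Tr}R(T_a^iZ_i),\qquad (z\cdot a)_i=R(T_a^iZ_i)/g_i(z,a).$$
We have $|\log g_i|\le\Lambda:=\lceil\log(4(\beta+n)/\delta)\rceil$.

Different blocks may favor different schedules, so we combine their weights. Let $\mathcal N$ be the set of probability vectors in $\mathbb R^d$ with denominator $\lceil2d\Lambda/\delta\rceil$. Every probability vector is within $\ell^1$ distance $\delta/(2\Lambda)$ of $\mathcal N$. For $\nu\in\mathcal N$, choose rational numbers $c_\nu(z,a)$ with
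$$\delta\le\log c_\nu(z,a)-\sum_i\nu_i\log g_i(z,a)\le2\delta.\tag{2}$$
For $r>0$ and $\nu\in\mathcal N$, consider the linear program
$$\begin{aligned}\underset{V\ge0}{\text{maximize}}\quad&\sum_{s,z}V(s,z)\\ \text{subject to}\quad&V(s,z)\le1+\frac{c_\nu(z,a)}r\sum_{s'}p(s'|s,a)V(s',z\cdot a),\end{aligned}\tag{3}$$
with one constraint for each $s$, $z$ and admissible $a$. The test *passes at* $(\delta,r)$ if (3) is bounded for every $\nu\in\mathcal N$.

**Definition 2 (Nonresonant and Generic Plants).** The matrix $A_o$ is *nonresonant* if it is invertible and no quotient of two distinct eigenvalues is a root of unity. The plant is *generic* if, in addition:

1. $A_o$ has $n$ distinct eigenvalues, and $A_c$ has no zero entry in an eigenbasis of $A_o$;
2. the eigenvalues of $A_o$ of largest modulus are either one real number, or one pair $\rho e^{\pm\mathrm i\theta}$ with $|\sin k\theta|\ge ck^{-\tau}$ for some $c,\tau>0$ and all integers $k\ge1$.

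Nonresonance allows repeated eigenvalues and Jordan blocks. For example, every matrix with positive eigenvalues is nonresonant.

Lebesgue-almost every plant is generic. Near a matrix with simple spectrum, the real eigenvalues and the moduli and arguments of the conjugate pairs are part of a smooth coordinate system. So, almost everywhere, the eigenvalues are nonzero, only conjugates share a modulus, and the arguments satisfy the Diophantine bound. Given such an $A_o$, condition 1 excludes finitely many proper subspaces of matrices $A_c$. For rational nonresonant $A_o$, the Diophantine bound is automatic: an algebraic $\zeta$ of modulus one that is not a root of unity satisfies $|\zeta^k-1|\ge ck^{-\tau}$ [15].

**Theorem 1 (Stabilizability Test).**

(a) *For every system, passing at $(\delta,r)$ implies $\xi^*<r$. If $\xi^*<r$, the test passes for all sufficiently small $\delta$. Thus a stabilizing policy exists if and only if the test passes at $(\delta,1)$ for some $\delta$.*

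(b) *Let $\lambda<1$ and let $A_o$ be nonresonant. For each $\epsilon\in(0,\frac12]$ there is $\delta_\epsilon>0$, independent of the battery, transmission cost and harvesting process, such that for all $\delta\le\delta_\epsilon$ and $r>0$,*
$$\text{failure at }(\delta,r)\quad\Longrightarrow\quad\xi^*\ge e^{-\epsilon}r.$$
*For rational $A_c,A_o,\lambda,\epsilon$, one can compute such a $\delta_\epsilon$ from these data, with $\log(1/\delta_\epsilon)=O(\epsilon^{-1}\log(1/\epsilon))$.*

(c) *If $\lambda<1$ and the plant is generic, the implication in* (b) *holds with $\delta_\epsilon=\epsilon^{C}$.*

*Proof.* See Appendix C. ∎

Part (a) is a one-sided convergence statement of a familiar kind [4]. Parts (b) and (c) make failure informative. For instance, failure at $(\delta_\epsilon,e^\epsilon)$ proves that no policy is stabilizing, however much memory it uses. Both parts rest on the following inequality.

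**Proposition 1 (Cut Inequality).** *Let $(A_c,A_o)$ be an irreducible complex pair, with $A_o$ nonresonant and $0<\lambda<1$. For each $\eta\in(0,\frac12]$ there is $K_\eta\ge1$ such that every factorization $w=u_1\cdots u_k$ of every word satisfies*
$$\prod_{j=1}^kf(u_j)\le K_\eta^{\,k}\,e^{\eta|w|}f(w).\tag{4}$$
*For algebraic data, $K_\eta$ can be computed and $\log K_\eta=O(\eta^{-1}\log(1/\eta))$. For a generic plant, one may take $K_\eta=\eta^{-C}$.*

*Proof.* See Appendix A. ∎

The proof separates two cases. In a stretch with many attempts, random losses spread the covariance in every direction, which prevents cancellation between past and future. In a stretch with few attempts, the event that all are lost is likely enough to account for almost all of the growth rate.

**Remark 1 (Scope).** The test need not settle the boundary case $\xi^*=1$. Its constants and exponents depend on the plant, and we claim no polynomial bound in $n$. The proofs use only that the sensor is a finite Markov decision process independent of the channel. They therefore also cover finite-state battery leakage and scheduling constraints.

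## IV. Transmission Policy Design

Suppose the test passes at $(\delta,r)$. Let $V_\nu$ solve (3), and let $\bar V$ be the largest entry among these solutions. Let $\pi_\nu(s,z)$ be an admissible action minimizing the right side of the constraint at $(s,z)$.

Choose positive integers $H$ and $J$. Repeat the following procedure every $HJ$ steps.

1. Set $z=(I/n_1,\dots,I/n_d)$ and $S_1=\dots=S_d=0$.
2. At the start of each of $J$ epochs, form the probability vector $\mu_i\propto\exp(S_i/(H\Lambda\sqrt J))$. Select $\nu\in\mathcal N$ with $\|\nu-\mu\|_1\le\delta/\Lambda$.
3. At each of the $H$ steps of the epoch, play $a=\pi_\nu(s,z)$, add $\log g_i(z,a)$ to each $S_i$, and replace $z$ by $z\cdot a$.

This policy is deterministic and has finite memory. It gives more weight to the blocks that have grown most.

**Theorem 2 (Rate of the Constructed Policy).** *For any system that passes the test at $(\delta,r)$, this policy achieves every rate greater than*
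$$r\Big(1-\frac1{\bar V}\Big)\exp\Big(\frac{\log\bar V}H+\frac{\Lambda(1+\log d)}{\sqrt J}+\frac{\log n}{HJ}\Big).\tag{5}$$
*It is stabilizing if this number is less than one.*

*Proof.* See Appendix B. ∎

**Corollary 1 (Approximation Scheme).** *Fix a rational plant with $A_o$ nonresonant, and a rational $\lambda<1$. Given a sensor with rational transition probabilities and $\epsilon\in(0,\frac12]$, one can compute $\xi^*$ within a factor $e^\epsilon$, together with a policy achieving rate $e^\epsilon\xi^*$. The time is polynomial in $|\mathcal S|$ and the input length, multiplied by $\exp O(\epsilon^{-1}\log(1/\epsilon))$. If the plant is generic, the time is polynomial in $|\mathcal S|$, the input length and $1/\epsilon$.*

*Proof.* Losing every packet gives $\xi^*\ge\kappa\rho(A_o)^2>0$. Never transmitting gives $\xi^*\le\rho(A_o)^2$. Run the test at resolution $\delta_{\epsilon/3}$ on a rational grid covering $[\kappa\rho(A_o)^2,2\rho(A_o)^2]$, with consecutive ratios at most $e^{\epsilon/3}$. The least passing value satisfies $\xi^*<r\le e^{2\epsilon/3}\xi^*$.

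The number and sizes of the programs are polynomial in $|\mathcal S|$, the input length, $1/\epsilon$ and $1/\delta_{\epsilon/3}$. So is $\log\bar V$, if we choose optimal vertices. Polynomially large $H$ and $J$ therefore make the exponent in (5) less than $\epsilon/3$. ∎

## V. Examples

### A. A Generic Plant

The two-dimensional example of [1] has
$$A_o=\begin{bmatrix}1.05&1\\0&1\end{bmatrix},\qquad A_c=\begin{bmatrix}0.093&0.558\\0.558&0.186\end{bmatrix}.$$
In the eigenbasis $(1,0)$, $(-20,1)$ of $A_o$, the entries of $A_c$ are $11.253$, $-220.782$, $0.558$ and $-10.974$. The plant is generic, so the polynomial bound of Corollary 1 applies.

### B. A System That Needs Memory

Take $A_o=\operatorname{diag}(2,\frac12)$, $A_c=\operatorname{diag}(0,3)$, $\lambda=0.99$, $B_{\rm cap}=0$ and a one-state source with $h=\bar\varepsilon$. Idling multiplies the two second moments by $4$ and $\frac14$. An attempt multiplies them by $0.04$ and $8.9125$. Repeating $100$ is stabilizing, since $16(0.04)<1$ and $8.9125/16<1$.

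A memoryless policy of [1] transmits with some probability $p_0$ after idling and $p_1$ after an attempt. Considering constant runs shows that stability requires $4(1-p_0)<1$ and $8.9125\,p_1<1$. Alternating runs then contribute the factor $p_0(1-p_1)\,8.9125/4>1$ every two steps. Hence no such policy is stabilizing, while our test passes for small $\delta$.

### C. A Resonant Plant

Nonresonance cannot be dropped from Theorem 1(b). Let $\lambda<1$ and
$$A_o=\operatorname{diag}(1,-1),\qquad A_c=A_oE,\qquad E=\tfrac12\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
This pair is irreducible, and we take $P=I$. In the coordinates $A_o^{-t}x(t)$, a success applies $E$ at even times and $I-E$ at odd times. Take $B_{\rm cap}=0$ and a periodic source that permits attempts exactly at the ones of $(10)^N(01)^N$.

Making every attempt gives gain $2\kappa^N$ per period. Thus $\xi^*\le(2\kappa^N)^{1/(4N)}$, which tends to $\kappa^{1/4}$.

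On the other hand, every admissible word in a half-period has gain at least one. Every $Z\in\mathcal Z$ satisfies $Z\succeq c\delta I$. By (2) and (8) below, the weights $c_\nu$ over a half-period therefore have product at least $c\delta$. By (9), passing requires $r\ge(c\delta)^{1/(2N)}$. For fixed $\delta$, this tends to one.

### D. Lossless Channels

Packet loss is also needed. The following variant of the uncomputability results in [3], [4] keeps $A_o$ nonresonant.

**Proposition 2 (No Approximation without Loss).** *Let $\lambda=1$, and let attempts always be admissible. No algorithm, given integer matrices $A_c,A_o$ with $A_o$ unipotent, distinguishes $\xi^*=0$ from $\xi^*\ge1$.*

*Proof.* It is undecidable whether an integer polynomial $F(y_1,\dots,y_k)$ has a zero in nonnegative integers [16]. Take as state space $k$ copies of the polynomials of degree at most $\deg F$, with monomial bases.

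On copy $j$, let $A_o$ substitute $y_j+1$ for $y_j$. This map is unipotent. For $j<k$, let $A_c$ set $y_j=0$ and move the result to copy $j+1$. Let $A_c$ send a polynomial $G$ in copy $k$ to $G(0)F$ in copy 1. The word $0^{m_1}1\cdots0^{m_k}1$ then multiplies the vector $F$ in copy 1 by $F(m_1,\dots,m_k)$.

Every word is a prefix of a concatenation of such words. If $F$ has no zero, every $\Phi_w$ is therefore a nonzero integer matrix, and $\xi^*\ge1$.

Suppose $F$ has a zero. Any one copy can be sent into the span of $F$ by a power of $A_c$, and then annihilated. Each product maps each copy into a single copy, so the copies can be annihilated in turn. Some product is zero, and $\xi^*=0$. ∎

## VI. Conclusions and Future Work

For a lossy channel and a nonresonant open-loop matrix, linear programming approximates the best mean-square decay rate over all policies based on the sensor's history. The required resolution does not depend on the energy supply, and for generic plants it is polynomial in the accuracy. We have not settled whether another method approximates the rate for every resonant plant, or whether the exact threshold is decidable when $\lambda<1$. Policies that use acknowledgments or plant measurements need a different analysis.

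## Appendix

### A. Proof of Proposition 1

Here $n$ is the size of the irreducible pair and $A=A_o$. Let $\beta\ge1$ bound the trace growth of $T_0$ and $T_1$ in the basis being used. Besides Burnside's theorem, we use two results.

- **Schmidt [9].** Consider a nonzero complex linear recurrence, indexed by $\mathbb Z$, of order at most $k$. If no quotient of distinct characteristic roots is a root of unity, it has at most $N_0(k)$ zeros, where $N_0$ depends only on $k$.
- **Borel [17, Theorem 10.4].** A connected solvable linear algebraic group acting on a nonempty complete variety has a fixed point.

If $v$ is obtained from $w$ by changing $j$ ones to zeros, then $T_w(X)\succeq\kappa^jT_v(X)$ for $X\succeq0$. In particular,
$$f(w)\ge\underline f(w):=\kappa^{|w|_1}\rho(A)^{2|w|}.\tag{6}$$
The function $\underline f$ is multiplicative under concatenation.

**Lemma 2 (Spanning).** *There is $m$ such that, whenever $|w|_1\ge m$, the possible values of $\Phi_w$ span $\mathbb C^{n\times n}$.*

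*Proof.* Put $M_t=A^{-t-1}A_cA^t$ for $t\in\mathbb Z$. We first claim that, for all $q\ge1$ and $j$, the matrices $M_t$ with $t\equiv j\pmod q$ generate $\mathbb C^{n\times n}$ as a unital algebra.

Otherwise, by Burnside's theorem, they share an invariant subspace of some dimension strictly between $0$ and $n$. The common invariant subspaces of that dimension form a nonempty closed subvariety of a Grassmannian. Since $M_{t+q}=A^{-q}M_tA^q$, this variety is preserved by the Zariski closure of the group generated by $A^q$. That closure is commutative, so its identity component fixes a subspace $U$ in the variety. The identity component has finite index, hence contains $A^k$ for some $k\ge1$.

By nonresonance, the map $y\mapsto y^k$ is injective on the spectrum of $A$ and has nonzero derivative there. Hermite interpolation of its local inverses expresses $A$ as a polynomial in $A^k$. Thus $U$ is invariant under $A$, and also under $A_c=A^{j+1}M_jA^{-j}$. This contradicts irreducibility and proves the claim.

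Now let $q$ be the order of the torsion subgroup of the multiplicative group generated by the eigenvalues of $A$. The $q$th powers in this group form a torsion-free group.

Let $\mathcal V$ be a proper subspace of $\mathbb C^{n\times n}$ containing $I$. By the claim, every residue class $j$ contains a $t$ with $M_t\mathcal V\not\subseteq\mathcal V$. Hence there are $X\in\mathcal V$ and a linear functional $\psi$ vanishing on $\mathcal V$ for which the sequence
$$k\mapsto\psi(M_{j+qk}X)$$
is not identically zero. This is a recurrence of order at most $n^2$. Its roots are eigenvalues of $Y\mapsto A^{-q}YA^q$, so they lie in the torsion-free group above. Schmidt's theorem shows that $M_t\mathcal V\subseteq\mathcal V$ for at most $qN_0(n^2)$ integers $t$.

Let $t_1<t_2<\cdots$ be the positions of the ones of $w$. The values of $A^{-|w|}\Phi_w$ are the time-ordered products of subsets of the $M_{t_k}$. Their span is the last term of
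$$\mathcal V_0=\mathbb CI,\qquad\mathcal V_k=\mathcal V_{k-1}+M_{t_k}\mathcal V_{k-1}.$$
While this subspace is proper, its dimension increases at least once in every $qN_0(n^2)+1$ steps. Take $m=n^2(qN_0(n^2)+1)$. ∎

For $L\ge m$, let $\gamma_L>0$ be the least eigenvalue of the Gram matrices $\mathbb E[\operatorname{vec}\Phi_v(\operatorname{vec}\Phi_v)^*]$ over all words with $|v|\le L$ and $|v|_1\ge m$. For these words, $\mathbb E|y^*\Phi_vx|^2\ge\gamma_L\|x\|^2\|y\|^2$. Therefore
$$T_v(X)\succeq\gamma_L\operatorname{Tr}(X)I\qquad(X\succeq0).\tag{7}$$

Call a nonempty word $b$ a *$K$-bridge* if $f(u)f(b)f(u')\le Kf(ubu')$ for all words $u,u'$. Call a word *free* if none of its contiguous subwords is a $K$-bridge.

**Lemma 3 (Cutting at Bridges).** *Let $K,Q,L\ge1$, with $L$ an integer. Suppose that $f(v)\le Q\underline f(v)$ for every free word of length at most $L$. Then every factorization $w=u_1\cdots u_k$ satisfies*
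$$\prod_jf(u_j)\le(KQ)^{2k}Q^{|w|/L}f(w).$$

*Proof.* Splitting an arbitrary free word $v$ into pieces of length at most $L$ gives $f(v)\le Q^{1+|v|/L}\underline f(v)$.

In each $u_j$, select a bridge that ends first, if there is one. In the part after it, select a bridge that starts last, if there is one. Then $u_j$ has the form $v$, $vbv'$ or $vbub'v'$, where $b,b'$ are the selected bridges and $v,v'$ are free. By submultiplicativity, $\prod_jf(u_j)$ is at most the product of the gains of all these pieces.

The selected bridges, at most $2k$ in number, divide $w$ into gaps. Each gap is either one middle word $u$, or a concatenation $y=v_1\cdots v_l$ of free pieces. In the second case, (6) gives
$$\prod_if(v_i)\le Q^{l+|y|/L}\underline f(y)\le Q^{l+|y|/L}f(y).$$
There are at most $2k$ free pieces in all. Finally, applying the bridge inequality once for each selected bridge bounds the product of the gains of all gaps and bridges by $K^{2k}f(w)$. ∎

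**Nonresonant pairs.** If $|v|\le L$ and $|v|_1\ge m$, then (7) gives $f(uvu')\ge\gamma_Lf(u)f(u')$. Also $f(v)\le n\beta^L$. So $v$ is a $K$-bridge for $K=n\beta^L/\gamma_L$.

If $|v|\le L$ and $|v|_1<m$, each value of $\Phi_v$ is a product of fewer than $m$ factors $A_c$ and at most $m$ powers of $A$. Since $\|A^j\|\le C(j+1)^n\rho(A)^j$, Lemma 3 applies with $Q=C(L+1)^{2nm}$. Choose $L=O(\eta^{-1}\log(1/\eta))$ with $Q^{1/L}\le1+\eta$. This proves (4) with $K_\eta=(KQ)^2$.

For algebraic data, the entries of the Gram matrices lie in a fixed number field. They have a common integer denominator of size $e^{O(L)}$, and all their conjugates have modulus at most $e^{O(L)}$. A nonzero algebraic integer has norm at least one in absolute value, so each nonzero Gram determinant is at least $e^{-O(L)}$. The largest eigenvalue is at most $e^{O(L)}$. Hence $\gamma_L\ge e^{-O(L)}$ and $\log K_\eta=O(L)$.

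To compute $K_\eta$, enumerate the words of length at most $L$ for $L=1,2,\dots$. Use those with nonsingular Gram matrix to compute $K$ as above, and the others to compute $Q$. Stop when $Q^{1/L}\le1+\eta$. The preceding estimates bound the stopping value of $L$ and the resulting constant.

**Generic plants.** Condition 1 of Definition 2 implies irreducibility, because the invariant subspaces of $A$ are spanned by eigenvectors. A common scaling of $A_c$ and $A$ leaves (4) unchanged. A change of basis changes $K_\eta$ by a constant factor. We may therefore assume that $A$ is diagonal and $\rho(A)=1$.

Let $\Pi$ project onto the one or two coordinates whose eigenvalues have modulus one. Choose $\vartheta\in(0,1)$ with $\|A(I-\Pi)\|\le\vartheta$.

*Step 1: The dominant coordinates keep a fixed share.* We claim that there is $\sigma>0$ such that, for all $u$,
$$\operatorname{Tr}(\Pi\,\mathbb E\Phi_u\Phi_u^*)\ge\sigma f(u),\qquad\operatorname{Tr}(\Pi\,\mathbb E\Phi_u^*\Phi_u)\ge\sigma f(u).$$
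Put $\chi(X)=\operatorname{Tr}((I-\Pi)X)/\operatorname{Tr}(\Pi X)$. The denominator is preserved by $T_0$, and $T_1$ multiplies it by at least $\kappa$. Thus
$$\chi(T_0X)\le\vartheta^2\chi(X),\qquad\chi(T_1X)\le(\beta/\kappa)(1+\chi(X)).$$
Fix $L_0\ge m$ with $(\beta/\kappa)^m\vartheta^{2(L_0-m)}\le\frac12$. A word of length $L_0$ with fewer than $m$ ones sends $\chi$ to at most $\chi/2+m(\beta/\kappa)^m$. By (7), every other word of that length sends it to at most $\beta^{L_0}/\gamma_{L_0}$.

Hence $\chi(T_uI)$ is uniformly bounded when $L_0$ divides $|u|$. The one-step bounds extend this to all $u$, which proves the first inequality. The second follows by applying the same argument to $(A_c^*,A^*)$ and reversed words.

*Step 2: Three attempts mix the dominant coordinates.* Let $\Psi_v$ be the random product for the pair $(\Pi A_c\Pi,A\Pi)$. We claim that, if $|v|\le L$ and $|v|_1=3$, then
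$$\mathbb E|y^*\Psi_vx|^2\ge cL^{-6\tau}\|\Pi x\|^2\|\Pi y\|^2.$$
If $\Pi$ has rank one, the event that all three packets are lost proves this with $\tau=0$.

Otherwise, work on the range of $\Pi$, where $A$ acts as $U=\operatorname{diag}(e^{\mathrm i\theta},e^{-\mathrm i\theta})$. Let the attempts occur at $t_1,t_2,t_3$, and put $\zeta_j=e^{2\mathrm i\theta t_j}$. The outcomes with at most one success each have probability at least $\lambda\kappa^3$. On these outcomes, $U^{-|v|}\Psi_v$ equals $I$ or
$$\Delta+b_1\zeta_j^{-1}E_{12}+b_2\zeta_jE_{21},\qquad j=1,2,3.$$
Here $\Delta$ is a fixed diagonal matrix, $E_{12}$ and $E_{21}$ are matrix units, and $b_1,b_2$ are nonzero constants.

The matrix with rows $(1,\zeta_j^{-1},\zeta_j)$ has determinant of modulus $\prod_{i<j}|\zeta_i-\zeta_j|\ge cL^{-3\tau}$. So $E_{12}$ and $E_{21}$ are combinations of the three displayed matrices with coefficients $O(L^{3\tau})$. With $\tilde y=U^{-|v|}y$, we obtain
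$$|\tilde y^*x|^2+|\tilde y_1x_2|^2+|\tilde y_2x_1|^2\le CL^{6\tau}\,\mathbb E|y^*\Psi_vx|^2.$$
The left side vanishes only if $x=0$ or $y=0$. Compactness of the unit spheres proves the claim.

*Step 3: Bridges of polynomial cost.* Let $L\ge2$ and $D=\lceil C_1\log L\rceil$, with $C_1$ chosen below. A word of length at most $L$ with at least $4D+3$ ones has a prefix
$$b=y_0\,0^{j_1}1\,y_1\,0^{j_2}1\,y_2\,0^{j_3}1\,y_3,\qquad|y_i|=D.$$
To find it, alternately read $D$ letters and read through the next one. This prefix has at most $4D+3$ ones. Since $T_0$ does not increase trace, $f(b)\le n\beta^{4D+3}$.

Obtain $v$ from $b$ by replacing each $y_i$ by zeros. Each value of $\Phi_v$ consists of four powers $A^k$ with $k\ge D$, separated by three factors from $\{A,A_c\}$. Replacing these powers by $A^k\Pi$ gives $\Psi_v$. Hence $\|\Phi_v-\Psi_v\|\le C\vartheta^D$.

For words $u,u'$, put $X=\mathbb E\Phi_u\Phi_u^*$ and $Y=\mathbb E\Phi_{u'}^*\Phi_{u'}$. Then $f(uvu')=\mathbb E\|Y^{1/2}\Phi_vX^{1/2}\|_F^2$. Apply Step 2 to the columns of $X^{1/2}$ and $Y^{1/2}$, and then use Step 1 and Minkowski's inequality. This gives
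$$\sqrt{f(uvu')}\ge\big(c\sigma L^{-3\tau}-C\vartheta^D\big)\sqrt{f(u)f(u')}.$$
Choose $C_1$ so that the subtracted term is at most half the first for every $L\ge2$. Since $f(ubu')\ge\kappa^{4D}f(uvu')$, the word $b$ is a $K$-bridge with $K=L^{O(1)}$.

A free word of length at most $L$ therefore has fewer than $4D+3$ ones. It satisfies the hypothesis of Lemma 3 with $Q=n(\beta/\kappa)^{4D+3}=L^{O(1)}$. Taking $L=O(\eta^{-1}\log(1/\eta))$ gives (4) with $K_\eta=\eta^{-C}$. ∎

### B. Proof of Theorem 2

Let $G_i(z,w)$ and $C_\nu(z,w)$ be the products of the weights $g_i$ and $c_\nu$ along the path from $z$ labeled by $w$. Define $f_i^\delta$ in the same way as $f_i$, using the maps $X\mapsto T_a^i(X)+\delta\operatorname{Tr}(X)I$.

By (1) and induction on $|w|$, the matrix $G_i(z,w)(z\cdot w)_i$ lies between the images of $Z_i$ under the original and the modified compositions. Taking traces and using $Z_i\preceq I$ gives
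$$\operatorname{Tr}T_w^i(Z_i)\le G_i(z,w)\le f_i^\delta(w).\tag{8}$$

Let $\mathcal BV(s,z)$ be the minimum, over admissible $a$, of the right side of (3). The map $\mathcal B$ is monotone. If $V$ is feasible, then $\mathcal BV\ge V$ is also feasible. Optimality therefore forces $V_\nu=\mathcal BV_\nu$, and in particular $V_\nu>1$. For $a=\pi_\nu(s,z)$,
$$c_\nu(z,a)\sum_{s'}p(s'|s,a)V_\nu(s',z\cdot a)=r(V_\nu(s,z)-1)\le r'V_\nu(s,z),$$
where $r'=r(1-1/\bar V)$. Iterating, under $\pi_\nu$ and from any $(s,z)$,
$$\mathbb E\,C_\nu(z,w_t)\le\bar V\,(r')^t.\tag{9}$$

Consider one period of the policy. Let $\mu_j$ and $\nu_j$ be the vectors used in epoch $j$, and let $y_j\in[-H\Lambda,H\Lambda]^d$ be the increment of $S$ in that epoch. Put $\zeta=1/(H\Lambda\sqrt J)$. By Hoeffding's lemma, epoch $j$ increases $\log\sum_ie^{\zeta S_i}$ by
$$\log\sum_i\mu_{j,i}e^{\zeta y_{j,i}}\le\zeta\,\mu_j\cdot y_j+\frac1{2J}.$$
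At the end of the period, on every sample path,
$$\max_iS_i\le\sum_j\mu_j\cdot y_j+H\Lambda\sqrt J\,(1+\log d).$$

By (2) and the choice of $\nu_j$, the number $e^{\mu_j\cdot y_j}$ is at most the product of the weights $c_{\nu_j}$ in epoch $j$. By (8), $f_i(w_{HJ})\le n_ie^{S_i}$. Conditioning on successive epochs and applying (9) yields
$$\mathbb E\sum_if_i(w_{HJ})\le n\,e^{H\Lambda\sqrt J(1+\log d)}\,\bar V^J(r')^{HJ}.$$
The right side is the $HJ$th power of (5).

It remains to handle the off-diagonal blocks. Put $P_\varsigma=P\operatorname{diag}(\varsigma I_{n_1},\dots,\varsigma^dI_{n_d})$. Passing from $P$ to $P_\varsigma$ multiplies block $(i,j)$ by $\varsigma^{j-i}$. As $\varsigma\downarrow0$,
$$\mathbb E\|P_\varsigma^{-1}\Phi_{w_{HJ}}P_\varsigma\|_F^2\longrightarrow\mathbb E\sum_if_i(w_{HJ})$$
from each of the finitely many sensor states. Lemma 1, with $\varsigma$ small enough, completes the proof. ∎

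### C. Proof of Theorem 1

If the test passes, letting $H,J\to\infty$ in Theorem 2 gives $\xi^*\le r(1-1/\bar V)<r$.

Suppose it fails for some $\nu$. Program (3) is feasible at zero and unbounded, so it has a nonzero recession direction $U\ge0$. This means that
$$rU(s,z)\le c_\nu(z,a)\sum_{s'}p(s'|s,a)U(s',z\cdot a)$$
for every $s$, $z$ and admissible $a$. Under any policy, $r^{-t}C_\nu(z,w_t)U(s(t),z\cdot w_t)$ is then a submartingale. Start at a pair $(s,z)$ maximizing $U$. By (2) and (8), every policy started at $s$ satisfies
$$r^t\le\mathbb E\,C_\nu(z,w_t)\le e^{2\delta t}\,\mathbb E\max_if_i^\delta(w_t)\qquad\text{for all }t.\tag{10}$$
We will also use $f_i\le Cf$, which holds because a diagonal block has Frobenius norm at most that of the whole matrix.

*Part (a).* Suppose $\xi^*<r$. Choose a policy achieving a rate below $r$. Fix $t$ so large that $\mathbb E\max_if_i(w_t)<r^t$ from every sensor state. There are finitely many words of length $t$, and $f_i^\delta\to f_i$ on each as $\delta\to0$. Thus (10) is impossible for small $\delta$, and the test passes. The statement on stabilizability follows from Lemma 1.

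*Parts (b) and (c).* The diagonal blocks of $A_o$ are nonresonant. Put $\eta=\epsilon/4$, and let $K$ be the largest of the constants $K_\eta$ of Proposition 1 for the diagonal pairs. By (6), $\varphi=\min_{i}\min\{f_i(0),f_i(1)\}$ is positive.

Expand $f_i^\delta(w)$ according to the positions at which the term $\delta\operatorname{Tr}(X)I$ is chosen. A choice of $k$ positions writes $w=u_0a_1u_1\cdots a_ku_k$, where the $a_j$ are the chosen letters. It contributes $\delta^k\prod_{j=0}^kf_i(u_j)$. Applying (4) to all $2k+1$ factors bounds this contribution by
$$K\,(\delta K^2/\varphi)^k\,e^{\eta|w|}f_i(w).$$
Summing over all sets of positions gives
$$f_i^\delta(w)\le K\,e^{\eta|w|}\,(1+\delta K^2/\varphi)^{|w|}f_i(w).$$

Let $\delta\le\min\{\eta,\eta\varphi/K^2\}$. This bound involves only the plant, the channel and $\epsilon$. If the test fails, (10) implies
$$r^t\le CKe^{\epsilon t}\,\mathbb Ef(w_t)$$
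for every $t$ and every policy started at $s$. Every achievable rate is therefore at least $e^{-\epsilon}r$. The claims about the size and computability of $\delta_\epsilon$ follow from the corresponding claims about $K_\eta$ in Proposition 1. ∎
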